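# AN ISOPERIMETRIC PROPERTY OF THE ONE-SIDED HUBER DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gross errors can create arbitrarily narrow bottlenecks in a distribution. We determine how narrow these can be when the contaminated distribution must be strongly unimodal, that is, log-concave. Among such distributions in the $\epsilon$-gross-error neighborhood of the standard Gaussian on $\mathbb R^d$, a one-sided version of Huber's distribution has the smallest isoperimetric profile, for every $d$ and every $\epsilon$. For $\epsilon\ge0.04$ it also has the largest Poincaré constant. Around an arbitrary center, a log-concave member of the neighborhood keeps at least the fraction $(1-\epsilon)/(1+\epsilon)$ of the Cheeger constant, and this fraction is sharp. We reduce the corresponding problem for other divergences to dimension one, and obtain the sharp bound on the Cheeger constant in terms of the Kullback-Leibler divergence.

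*Key words and phrases:* Gross-error model, strong unimodality, isoperimetric inequality, Cheeger constant, Kullback-Leibler divergence.

## 1. Introduction

Huber (1964) found his least favorable distribution by minimizing Fisher information over the symmetric shapes in a gross-error neighborhood of the Gaussian. Morgenthaler and Hurvich (1991) kept only the strongly unimodal shapes and showed that the same distribution maximizes entropy among them. They also introduced an asymmetric class, whose multivariate version is
$$AS_d(\epsilon)=\{\mu:\ \mu\text{ has a log-concave density on }\mathbb R^d,\ \ \mu\ge(1-\epsilon)\gamma_d\}.$$
Here $\gamma_d$ is the standard Gaussian distribution and $0<\epsilon<1$.

The Gaussian isoperimetric inequality controls the spread of all Lipschitz statistics at once, whatever the dimension. Unrestricted gross errors destroy it. We ask how much of it survives in $AS_d(\epsilon)$, and which shape is least favorable.

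Let $A^r$ be the open $r$-neighborhood of a Borel set $A$, and write $\bar p=p\wedge(1-p)$. The boundary measure, the isoperimetric profile and the Cheeger constant of a distribution $\mu$ are
$$\mu^+(A)=\liminf_{r\downarrow0}\frac{\mu(A^r)-\mu(A)}r,\qquad I_\mu(p)=\inf_{\mu(A)=p}\mu^+(A),\qquad h(\mu)=\inf_{0<p<1}\frac{I_\mu(p)}{\bar p}.$$
We show that one member of $AS_d(\epsilon)$ minimizes $I_\mu(p)$ for all $p$, and that it is unique up to orthogonal maps. It is Huber's distribution with all of the contamination placed in one tail of one coordinate.

The center need not be Gaussian. Let $\mu$ be log-concave, let $\nu$ be any distribution on $\mathbb R^d$, and let $D$ denote the Kullback-Leibler divergence. We prove
$$\mu\ge(1-\epsilon)\nu\quad\Longrightarrow\quad h(\mu)\ge\frac{1-\epsilon}{1+\epsilon}\,h(\nu).\tag{1.1}$$
If $h(\nu)=e^th(\mu)$ with $t>0$, we also prove
$$D(\mu;\nu)\ge\sinh t-t,\qquad\text{and}\qquad \mu\le\Lambda\nu\ \Longrightarrow\ \log\Lambda\ge e^t-1-t.\tag{1.2}$$
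Equality is attained in each of these for every value of $\epsilon$ or $t$.

The closest earlier work is that of E. Milman. For convex bodies $L\subset K$ with volume ratio $v$, Milman (2009, Lemma 5.2) proved $h(K)\ge v^2h(L)$ for the uniform distributions. He left open whether the true order is linear or quadratic. Inequality (1.1) gives the factor $v/(2-v)$. Stability under bounded density ratios and under the Kullback-Leibler divergence was proved, up to universal constants, in Milman (2009, 2012). Cattiaux and Guillin (2018) gave explicit constants in several transference results. The recent solution of the Kannan-Lovász-Simonovits conjecture (see Bizeul *et al.* (2026)) determines $h(\mu)$ from the covariance up to a universal factor. It too yields the linear order in $v$, but it cannot identify constants or extremal shapes. Our contribution is the exact solution of these extremal problems.

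The geometric tool is the method of Gromov (1980) and Morgan (2005), as developed in Milman (2010, 2015). The next section describes the extremal shape. Section 3 treats gross errors, and Sections 4 and 5 treat other disparities.

## 2. An example

Throughout, $\delta=1-\epsilon$, and $\varphi$ and $\Phi$ are the standard normal density and distribution function. Let $k>0$ be the solution of
$$\delta\,(\varphi(k)+k\Phi(k))=k.\tag{2.1}$$
It decreases as $\epsilon$ increases. The one-sided Huber density is
$$f_\epsilon(x)=\begin{cases}\delta\varphi(k)\exp(k(x+k)),&\text{if }x<-k,\\ \delta\varphi(x),&\text{if }x\ge-k.\end{cases}$$
Its exponential piece has mass $p_\epsilon=1-\delta\Phi(k)$. Let $F_\epsilon$ be its distribution function, and let $\mu_\epsilon\in AS_d(\epsilon)$ be its product with $\gamma_{d-1}$. A half-space $\{x_1\le t\}$ of $\mu_\epsilon$-probability $p$ has boundary measure
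$$J(p)=f_\epsilon(F_\epsilon^{-1}(p))=\begin{cases}kp,&\text{if }p\le p_\epsilon,\\ \delta\,\varphi\big(\Phi^{-1}((1-p)/\delta)\big),&\text{if }p>p_\epsilon.\end{cases}\tag{2.2}$$
Using these half-spaces and their complements, we get $I_{\mu_\epsilon}(p)\le J(\bar p)$.

*Example.* For $\epsilon=0.1$ one finds $k\approx0.901$ and $p_\epsilon\approx0.265$. We will see that the smallest Cheeger constant in $AS_d(0.1)$ is $2J(1/2)\approx0.711$, against $0.798$ at the Gaussian. The largest Poincaré constant is $4/k^2\approx4.92$, against $1$ at the Gaussian.

Part of the lower bound is easy. By Borell (1975) and Sudakov and Tsirelson (1978), $I_{\gamma_d}=\varphi\circ\Phi^{-1}$. The inequality $\mu^+\ge\delta\gamma_d^+$ then gives $I_\mu(p)\ge J(p)$ for $p_\epsilon\le p\le1/2$. If this range is not empty, the known concavity of $I_\mu$ (see Milman (2009)) supplies the linear piece. But the range is empty for $\epsilon\ge0.28$, and the corresponding range for (1.1) is empty for every $\epsilon$. A different argument is therefore needed.

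## 3. Strongly unimodal shapes

### 3.1 *Parallel sets*

A set with small boundary under $\mu$ may be invisible to $\nu$. We therefore embed it in a nested family of sets whose boundaries are all controlled.

Call $(s,\ell)$ *admissible* for $\mu$ if $s:\mathbb R^d\to\mathbb R$ is 1-Lipschitz, $\ell$ is affine, and $M(t)=\mu(s\le t)$ is Lipschitz with
$$M'\le\ell(M)\quad\text{almost everywhere}.\tag{3.1}$$
Since $M$ increases continuously from 0 to 1, the function $\ell$ is then positive on $(0,1)$. Since $\{s\le t\}^r\subset\{s\le t+r\}$, we also have
$$\mu^+(\{s\le t\})\le\ell(M(t)),\qquad\forall t.\tag{3.2}$$
The following is a differential form of the Heintze-Karcher estimate used in the work of Morgan and Milman cited above.

**PROPOSITION 3.1.** *Let $\mu$ have a log-concave density on $\mathbb R^d$ and let $0<p<1$. Then there is an admissible pair $(s,\ell)$ with $\ell$ nondecreasing and $\ell(\bar p)\le I_\mu(p)$.*

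PROOF. It suffices to find an admissible pair with $\ell(p)\le I_\mu(p)$. If $\ell$ is decreasing, we then replace $s$ by $-s$ and $\ell(q)$ by $\ell(1-q)$.

For $d=1$, half-lines minimize the boundary measure, and $M'\circ M^{-1}$ is concave for $s(x)=\pm x$ (Bobkov (1996)). A supporting line at $p$ serves as $\ell$.

Next let $d\ge2$ and suppose the density is $e^{-V}$, with $V$ smooth and convex on $\mathbb R^d$. We use the following facts (Milman (2010), Sections 2.2–2.4; Milman (2015), Theorem 2.3 and Corollary 2.5). There is an open set $A$ with $\mu(A)=p$ whose boundary consists of a smooth hypersurface $\Sigma$ and a singular set of dimension at most $d-8$, such that:

i) $\int_\Sigma e^{-V}=I_\mu(p)$;

ii) $\sum_i\kappa_i-\langle\nabla V,n\rangle$ equals a constant $H$ on $\Sigma$, where $n$ is the outer normal and the $\kappa_i$ are the principal curvatures;

iii) any point of $\partial A$ that is nearest to some point outside $\partial A$ lies in $\Sigma$.

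Let $s$ be the signed distance from $\partial A$, negative in $A$. For $y\in\Sigma$, let $U_y$ be the interior of the interval $\{t:s(y+tn(y))=t\}$. The map $(y,t)\mapsto y+tn(y)$, $t\in U_y$, is injective, and by iii) it covers $\mathbb R^d$ up to a null set. Hence $s$ has the density $t\mapsto\int_\Sigma j_y(t)\,dy$, where
$$j_y(t)=e^{-V(y+tn(y))}\prod_i(1+t\kappa_i(y))\quad(t\in U_y),\qquad j_y(t)=0\quad(t\notin U_y).$$
On $U_y$ all factors are positive, $\log j_y$ is concave, and $(\log j_y)'(0)=H$. Thus $j_y'\le Hj_y$ for $t>0$ and $j_y'\ge Hj_y$ for $t<0$. In both cases
$$j_y(t)\le j_y(0)+H\int_0^tj_y(u)\,du.$$
This remains true outside $U_y$, because the right side is nonnegative at each finite endpoint and constant beyond it. Integration over $\Sigma$ gives (3.1) with $\ell(q)=I_\mu(p)+H(q-p)$.

For general $\mu$, let $\mu_n$ be its convolution with a Gaussian of covariance $n^{-1}\mathrm{Id}$. The preceding case applies to $\mu_n$, and $\mu_n\to\mu$ in total variation. Given $c>I_\mu(p)$, there are a set $A$ with $\mu(A)=p$ and arbitrarily small $r$ with $\mu(A^r)-\mu(A)<cr$. The last inequality also holds for $\mu_n$ when $n$ is large. The monotone function $t\mapsto\mu_n(A^t)$ then has derivative less than $c$ at some $t\in(0,r)$, so that $\mu_n^+(A^t)<c$. Letting $c\downarrow I_\mu(p)$ and $r\downarrow0$, we obtain $p_n\to p$ with $\limsup I_{\mu_n}(p_n)\le I_\mu(p)$ along a subsequence.

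Take $(s_n,\ell_n)$ admissible for $\mu_n$, with $\ell_n(p_n)\le I_{\mu_n}(p_n)$ and, after adding a constant, $s_n(0)=0$. The $\ell_n$ are bounded on $[0,1]$, since they are nonnegative there and bounded at $p_n$. Along a further subsequence, $\ell_n\to\ell$ and $s_n\to s$ locally uniformly. The law of $s_n$ under $\mu_n$ converges weakly to the law of $s$ under $\mu$. The functions $M_n$ are uniformly Lipschitz, so $M_n\to M$ pointwise. The integrated form of (3.1) passes to the limit, and $\ell(p)\le I_\mu(p)$. □

By (3.2), $I_\mu(1/2)\le\ell(1/2)\le\ell(\bar p)/(2\bar p)$. We recover the known identity $h(\mu)=2I_\mu(1/2)$ for log-concave $\mu$.

### 3.2 *The gross-error model*

From now on $g$ is a positive, even, log-concave density on $\mathbb R$ with distribution function $G$. Its profile is the concave function $I_g=g\circ G^{-1}$, which vanishes at 0 and 1. All we assume about the center $\nu$ is that
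$$I_\nu\ge I_g.\tag{3.3}$$
For $\nu=\gamma_d$ we can take $g=\varphi$. For any $\nu$ with $h(\nu)=1$ we can take the Laplace density $g(x)=e^{-|x|}/2$, whose profile is $\bar p$. Define
$$\omega(H)=\sup_{0<q<1}\{I_g(q)+H(1-q)\},\qquad H\ge0.$$
This function is positive and 1-Lipschitz, so the equation $\delta\omega(k)=k$ has a unique solution $k>0$.

**PROPOSITION 3.2.** *Suppose that $\nu$ satisfies* (3.3) *and that $\mu\ge\delta\nu$ has a log-concave density. Then*
$$I_\mu(p)\ge\min_{0\le H\le k}\{\delta\omega(H)-H(1-\bar p)\},\qquad0<p<1.\tag{3.4}$$

PROOF. Take $(s,\ell)$ from Proposition 3.1 and let $H\ge0$ be the slope of $\ell$. Since $\nu\le\mu/\delta$, the law of $s$ under $\nu$ has no atoms. For each $q\in(0,1)$ there is therefore a set $B=\{s\le t\}$ with $\nu(B)=q$. It satisfies $1-\mu(B)\ge\delta(1-q)$, and (3.2) gives
$$\delta I_g(q)\le\delta\nu^+(B)\le\mu^+(B)\le\ell(\mu(B))\le\ell(1)-\delta H(1-q).\tag{3.5}$$
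Hence $\ell(1)\ge\delta\omega(H)$. Together with $\ell(0)\ge0$, this yields
$$I_\mu(p)\ge\ell(\bar p)\ge\max\{H\bar p,\ \delta\omega(H)-H(1-\bar p)\}.\tag{3.6}$$
If $H\le k$, the second term gives (3.4). If $H>k$, the first term exceeds $k\bar p=\delta\omega(k)-k(1-\bar p)$. □

*Example.* Suppose $h(\nu)>0$, rescale so that $h(\nu)=1$, and let $g$ be the Laplace density. Then $\omega(H)=(1+H)/2$ for $H\le1$, so that $k=\delta/(2-\delta)=(1-\epsilon)/(1+\epsilon)$. The function minimized in (3.4) decreases on $[0,k]$, and the minimum is $k\bar p$. This proves (1.1).

For equality, let $\nu$ be the Laplace distribution, and let $\mu$ have density $\delta e^{-x}/2$ for $x\ge0$ and $\delta e^{kx}/2$ for $x<0$. This is a log-concave probability density, it dominates $\delta g$, and its left half-lines show that $h(\mu)\le k$.

### 3.3 *Shapes close to the Gaussian*

For $g=\varphi$ the supremum defining $\omega(H)$ is attained at $q=\Phi(-H)$. Thus $\omega(H)=\varphi(H)+H\Phi(H)$ and $\omega'=\Phi$, and $k$ is the constant in (2.1).

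**PROPOSITION 3.3.** *For all $d\ge1$, $0<\epsilon<1$ and $\mu\in AS_d(\epsilon)$,*
$$I_\mu(p)\ge J(\bar p)=I_{\mu_\epsilon}(p),\qquad0<p<1.$$
*If equality holds at a single $p$ with $\bar p\le p_\epsilon$, then $\mu$ is the image of $\mu_\epsilon$ under an orthogonal map.*

PROOF. The function minimized in (3.4) has derivative $\delta\Phi(H)-(1-\bar p)$. If $\bar p\le p_\epsilon$, this is negative on $[0,k)$, and the minimum is $k\bar p$. Otherwise it vanishes at some $H\in(0,k)$, and the minimum is $\delta\varphi(H)$. In both cases we obtain $J(\bar p)$. The inequality $I_{\mu_\epsilon}(p)\le J(\bar p)$ was shown in Section 2.

Suppose now that $\bar p\le p_\epsilon$ and $I_\mu(p)=k\bar p$. Then (3.6) forces $H=k$ and $\ell(q)=kq$. For $q=\Phi(-k)$, both ends of (3.5) equal $\delta\varphi(k)$. Consequently $B$ attains equality in the Gaussian isoperimetric inequality, and $\mu(B^c)=\delta\gamma_d(B^c)$.

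The first property implies that $B$ is a half-space up to a null set (Carlen and Kerce (2001)). We may take it to be $\{x_1\le-k\}$. By the second property, the continuous densities of $\mu$ and $\mu_\epsilon$ agree on $\{x_1\ge-k\}$. On each line parallel to the first axis, the log-density of $\mu_\epsilon$ continues to the left along its tangent. By concavity, the log-density of $\mu$ cannot exceed this tangent. So $\mu\le\mu_\epsilon$, and the two probability measures coincide. □

Integrating the isoperimetric inequality in the usual way gives the exact worst-case tail. If $\mu\in AS_d(\epsilon)$ and $u$ is 1-Lipschitz with median $m$, then
$$\mu(u\ge m+r)\le F_\epsilon\big(F_\epsilon^{-1}(1/2)-r\big),\qquad r>0,$$
with equality for $\mu=\mu_\epsilon$ and $u(x)=-x_1$.

The Poincaré constant $C_P(\mu)$ is the least $C$ such that $\operatorname{Var}_\mu u\le C\int|\nabla u|^2d\mu$ for all bounded Lipschitz $u$.

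**PROPOSITION 3.4.** *Suppose $k^2\le\pi/2$, which holds for all $\epsilon\ge0.04$. Then, for every $d$,*
$$\max_{\mu\in AS_d(\epsilon)}C_P(\mu)=C_P(\mu_\epsilon)=4/k^2.$$

PROOF. By (2.1), $k^2=\pi/2$ corresponds to $\epsilon\approx0.0385$. Under $\mu_\epsilon$, the function $u=e^{-\theta x_1}$ has bounded mean and diverging second moment as $\theta\uparrow k/2$. Since $|\nabla u|=\theta u$, truncations of $u$ show that $C_P(\mu_\epsilon)\ge4/k^2$.

For the upper bound, put
$$r(x)=\frac k2\tan\Big(\frac\pi4+\frac k2(x+k)_+\Big),\qquad x<0.$$
This is finite because $k^2\le\pi/2$. On $(-k,0)$ we have $r'=r^2+k^2/4$ and $f_\epsilon'\ge0$. On $(-\infty,-k)$ we have $r=k/2$ and $f_\epsilon'=kf_\epsilon$. In both ranges $(rf_\epsilon)'\ge(r^2+k^2/4)f_\epsilon$. The median of $f_\epsilon$ is negative, so $R=r\circ F_\epsilon^{-1}$ is bounded on $(0,1/2]$, and integration gives
$$R(q)J(q)-\int_0^qR^2\ge\frac{k^2}4\,q,\qquad0<q\le1/2.\tag{3.7}$$

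Let $\mu\in AS_d(\epsilon)$, and let $v\ge0$ be bounded and Lipschitz with $\mu(v>0)\le1/2$. Write $S(t)=\mu(v>t)$. Set $w(t)=R(S(t))$ if $S(t)>0$ and $\mu(v=t)=0$, and $w(t)=0$ otherwise. Then $\int_{\{v>t\}}w(v)^2d\mu\le\int_0^{S(t)}R^2$. The coarea inequality (Bobkov and Houdré (1997)) and Proposition 3.3 give $\int\psi(v)|\nabla v|\,d\mu\ge\int_0^\infty\psi(t)J(S(t))\,dt$ for Borel $\psi\ge0$. Therefore, by (3.7),
$$\begin{aligned}\int|\nabla v|^2d\mu&\ge\int\big(2v\,w(v)|\nabla v|-v^2w(v)^2\big)\,d\mu\\&\ge\int_{\{t>0:\,S(t)>0\}}2t\Big(R(S(t))J(S(t))-\int_0^{S(t)}R^2\Big)dt\ \ge\ \frac{k^2}4\int v^2d\mu.\end{aligned}$$
Apply this to the positive and negative parts of $u-m$, where $m$ is a median of $u$, and add. □

## 4. Other disparities and reduction to the line

Many disparities can be handled together through the quantities
$$\Delta_\lambda(\mu;\nu)=\sup_B\{\lambda\nu(B)-\mu(B)\},\qquad\lambda>0.$$
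The total variation distance is $\Delta_1$. The condition $\mu\ge\delta\nu$ means $\Delta_\delta=0$, and $\mu\le\Lambda\nu$ means $\Delta_\Lambda=\Lambda-1$. For $\mu\ll\nu$,
$$D(\mu;\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu=\int_0^\infty\big(\Delta_\lambda(\mu;\nu)-(\lambda-1)_+\big)\frac{d\lambda}\lambda.\tag{4.1}$$

The next result replaces $\mu$ by a strongly unimodal shape on the line. The new shape has at least as narrow a bottleneck, and it is at least as close to its center in every $\Delta_\lambda$. The construction censors a likelihood ratio, an idea borrowed from Huber (1965).

**PROPOSITION 4.1.** *Suppose that $\nu$ satisfies* (3.3), *that $\mu$ has a log-concave density on $\mathbb R^d$, and that $0<p<1$. Let $\ell$ be as in Proposition* 3.1. *Then there is a positive log-concave density $f$ on $\mathbb R$, with distribution function $F$, such that*
$$f\circ F^{-1}\le\ell\qquad\text{and}\qquad\Delta_\lambda(f;g)\le\Delta_\lambda(\mu;\nu),\quad\forall\lambda>0.$$
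*In particular, $I_f(p)\le I_\mu(p)$.*

PROOF. If $I_g\le\ell$, take $f=g$. Otherwise $I_g-\ell$ has a positive maximum at some $q_0\in(0,1)$. Put $z_0=G^{-1}(q_0)$ and $g_0=g(z_0)$, and let $H\ge0$ be the slope of $\ell$. Since $(\log g)'=I_g'\circ G$, we have almost everywhere
$$(\log g)'\ge H\ \text{ on }(-\infty,z_0),\qquad(\log g)'\le H\ \text{ on }(z_0,\infty).\tag{4.2}$$

We first put $s$ on the scale of $g$. Let $N(t)=\nu(s\le t)$ and $T(z)=\inf\{t:N(t)\ge G(z)\}$. By (3.3), the monotone function $G^{-1}\circ N$ has derivative at least 1 at almost every point where it is finite. Hence $T$ is nondecreasing and 1-Lipschitz. It follows that $W=M\circ T$ is Lipschitz and satisfies $W'\le\ell(W)$.

By convention, set $T(\pm\infty)=\pm\infty$, $W(-\infty)=0$ and $W(\infty)=1$. For $-\infty\le z_1<z_2\le\infty$, the set $\{T(z_1)\le s\le T(z_2)\}$ has $\nu$-measure at least $G(z_2)-G(z_1)$ and $\mu$-measure $W(z_2)-W(z_1)$. Thus
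$$\Delta_\lambda(\mu;\nu)\ge\lambda\big(G(z_2)-G(z_1)\big)-\big(W(z_2)-W(z_1)\big).\tag{4.3}$$

Next we choose the mass $a$ that $f$ will put to the left of $z_0$. Consider the conditions
$$\text{(L)}\quad\ell(a)\,q_0\le a\,g_0,\qquad\qquad\text{(R)}\quad\ell(a)(1-q_0)\le(1-a)\,g_0.$$
The ratio $\ell(a)/a$ is nonincreasing and $\ell(a)/(1-a)$ is nondecreasing. So (L) holds strictly for $a\ge q_0$, and (R) holds strictly for $a\le q_0$. The two conditions define a closed subinterval of $[0,1]$ containing $q_0$. Let $a$ be its point nearest to $W(z_0)$.

Then $a<1$, because $\ell(1)>0$. Also $a>0$. Indeed, (L) holds at 0 only if $\ell(0)=0$, and then $M'\le HM$ forces $M>0$, so that $W(z_0)>0$. It follows that
$$W(z_0)<a\ \Rightarrow\ \text{equality in (L)},\qquad W(z_0)>a\ \Rightarrow\ \text{equality in (R)}.\tag{4.4}$$

Let $E$ solve $E'=\ell(E)$ with $E(z_0)=a$, so that $E'(z)=\ell(a)e^{H(z-z_0)}$. By (4.2), the ratio $E'/g$ is nonincreasing to the left of $z_0$ and nondecreasing to the right. Its minimum is $\rho=\ell(a)/g_0$. Define
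$$f=E'\wedge\lambda_-g\ \text{ on }(-\infty,z_0],\qquad f=E'\wedge\lambda_+g\ \text{ on }[z_0,\infty),$$
with $\lambda_\pm\in[\rho,\infty]$ chosen to give these half-lines the masses $a$ and $1-a$. Such a choice exists by continuity. At $\lambda_\pm=\rho$ the masses are at most $a$ and $1-a$, by (L) and (R). At $\lambda_+=\infty$ the right mass is infinite. At $\lambda_-=\infty$ the left mass is $\ell(a)/H\ge a$, read as infinite if $H=0$. We take $\lambda_-=\rho$ when (L) is an equality, and $\lambda_+=\rho$ when (R) is.

The density $f$ is continuous. It equals $E'$ on an interval containing $z_0$ and is a multiple of $g$ on either side, so it is log-concave by (4.2). The concave function $f\circ F^{-1}$ has value $\ell(a)$ and supergradient $H$ at $a$. Hence $f\circ F^{-1}\le\ell$.

Finally, fix $\lambda>0$. If $\{f<\lambda g\}$ is empty, then $\Delta_\lambda(f;g)=0$. Otherwise this set is an interval $(z_1,z_2)$ containing $z_0$, and
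$$\Delta_\lambda(f;g)=\lambda\big(G(z_2)-G(z_1)\big)-\big(F(z_2)-F(z_1)\big).$$
Suppose $z_2$ is finite. Then $\lambda_+\ge\lambda>\rho$, and $F=E$ on $[z_0,z_2]$. Condition (R) is strict, so $W(z_0)\le E(z_0)$ by (4.4). Since $(W-E)e^{-Hz}$ is nonincreasing, $W(z_2)\le F(z_2)$. In the same way, $W(z_1)\ge F(z_1)$ if $z_1$ is finite. At an infinite endpoint, $W$ and $F$ agree by convention. Comparison with (4.3) completes the proof. □

By the theorem of Blackwell (1953), the inequalities for $\Delta_\lambda$ mean that one Markov kernel carries $\mu$ to $f$ and $\nu$ to $g$. Consider a ball around $\gamma_d$ in total variation, Hellinger distance, or either Kullback-Leibler divergence. The infimum of $I_\mu(p)$ over its log-concave members *does not depend on $d$*. Proposition 4.1 gives one inequality, and products with $\gamma_{d-1}$ give the other.

## 5. Kullback-Leibler divergence

For the Cheeger constant and the disparity $D(\mu;\nu)$, the problem on the line has an explicit solution. The least favorable shape is now symmetric, with a flat top. For $0<c<g(0)$, let
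$$g_c=c\wedge\Lambda_c\,g,$$
where $\Lambda_c>1$ makes $g_c$ a density. It is log-concave and has Cheeger constant $2c$.

**PROPOSITION 5.1.** *Suppose that $\nu$ satisfies* (3.3), *that $\mu$ has a log-concave density on $\mathbb R^d$, and that $c=h(\mu)/2<g(0)$. Then*
$$D(\mu;\nu)\ge D(g_c;g),$$
*and $\mu\le\Lambda\nu$ implies $\Lambda\ge\Lambda_c$. The pair $(g_c,g)$ attains both bounds.*

PROOF. We may assume $\mu\ll\nu$. Apply Proposition 4.1 with $p=1/2$, so that $\ell(1/2)\le c$. By (4.1), $D(f;g)\le D(\mu;\nu)$. Also, $\mu\le\Lambda\nu$ implies $f\le\Lambda g$.

We symmetrize $f$ by displacement interpolation (McCann (1997)). Let $Q=F^{-1}$, and let $\tilde f$ be the density with quantile function $\tilde Q(q)=(Q(q)-Q(1-q))/2$. Since $Q'\ge1/\ell$,
$$\tilde Q'(q)\ge\frac12\Big(\frac1{\ell(q)}+\frac1{\ell(1-q)}\Big)\ge\frac1{\ell(1/2)}\ge\frac1c.$$
Thus $\tilde f\le c$. Put $L=\log(f/g)\circ Q=-\log g(Q)-\log Q'$, and define $\tilde L$ likewise. Because $-\log g$ is even and convex, and $-\log$ is convex,
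$$\tilde L(q)\le\tfrac12\big(L(q)+L(1-q)\big).\tag{5.1}$$
If $f\le\Lambda g$, then (5.1) gives $\tilde f\le c\wedge\Lambda g$. Integration shows that $\Lambda\ge\Lambda_c$.

Integrating (5.1) over $(0,1)$ gives $D(\tilde f;g)\le D(f;g)$. The bounded function $\psi=\log(\Lambda_cg/g_c)$ is nonnegative, and $g_c=c\ge\tilde f$ wherever $\psi>0$. Therefore
$$D(\tilde f;g)=D(\tilde f;g_c)+\log\Lambda_c-\int\psi\tilde f\ \ge\ \log\Lambda_c-\int\psi g_c=D(g_c;g).\qquad\square$$

*Example.* Rescale so that $h(\nu)=1$, and let $h=h(\mu)=e^{-t}$ with $t>0$. For the Laplace density, $g_c(x)=(h/2)\exp(-(|x|-b)_+)$ with $b=e^t-1$. Hence
$$\log\Lambda_c=b-t=e^t-1-t,\qquad D(g_c;g)=\log\Lambda_c-hb^2/2=\sinh t-t.$$
This proves (1.2) and its sharpness.

*Example.* Let $\nu=\gamma_d$ and $h=h(\mu)<\sqrt{2/\pi}$. Define $b>0$ by $1/h=b+\Phi(-b)/\varphi(b)$. Then $g_c$ is flat on $[-b,b]$, and
$$D(\mu;\gamma_d)\ge\log\frac h{2\varphi(b)}-\frac{hb^3}3.$$
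As $b\to0$, the right side is asymptotic to $2\varphi(0)b^5/15$, while $1-h/h(\gamma_d)\sim b^2/2$. So among log-concave shapes with $D(\mu;\gamma_d)\le\eta$, the largest loss in the Cheeger constant has exact order $\eta^{2/5}$ as $\eta\to0$, in every dimension.

*Example.* Let $K$ and $L$ be convex bodies whose intersection fills the fractions $v_K>0$ of $K$ and $v_L>0$ of $L$. Apply (1.1) to the uniform distributions on $K$ and $K\cap L$, and (1.2) to those on $K\cap L$ and $L$. Since $e^t-1-t\ge e^t/2-\log2$, we obtain
$$h(K)\ge\frac{v_K}{2(2-v_K)\log(2/v_L)}\,h(L).$$
Theorem 1.7 of Milman (2009) has a factor of order $v_K^2/\log(1+1/v_L)$. His examples show that neither the linear dependence on $v_K$ nor the logarithmic dependence on $v_L$ can be improved.

## 6. Concluding remarks

Under strong unimodality, the worst bottleneck in a neighborhood of the Gaussian is already present in dimension one. Its form depends on the disparity. Gross errors produce one long exponential tail, whereas a Kullback-Leibler constraint lowers the Cheeger constant most through a flat top.

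Two questions remain open. Proposition 3.4 does not determine the largest Poincaré constant when $k^2>\pi/2$, and we do not claim that $\mu_\epsilon$ remains extremal there. Also, Proposition 3.3 applies to the symmetric shapes studied by Morgenthaler and Hurvich, but none of them attains its linear piece. We do not know whether Huber's two-sided distribution, multiplied by $\gamma_{d-1}$, has the smallest profile among the centrally symmetric members of $AS_d(\epsilon)$ when $d\ge2$.
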